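\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bP}{\mathbf{P}_n}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\CW}{\mathrm{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Information Loss of the Periodogram and Deficiency of Whittle Estimators for Gaussian Fractional Time Series}
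\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are wasted when the exact likelihood of a stationary Gaussian series is replaced by Whittle's approximation, in smooth parametric models with memory parameter $|d|<1/2$ and unknown mean. Reducing a sample of size $n$ to its periodogram at the Fourier frequencies in $(0,\pi)$ lowers the Fisher information about $d$ by
\[
\tfrac{4}{3\pi^2}\tan^2(\pi d)\,(1+\pi d\tan\pi d)\log^3n+O(\log^2n).
\]
For $d\ne0$, the Whittle estimator has bias of exact order $n^{-1}\log^2n$ and deficiency of exact order $\log^4n$, whereas exact maximum likelihood has deficiency $O(\log^2n)$. An explicit bias correction lowers the deficiency to order $\log^3n$, with a constant that is locally minimax among all estimators based on these periodogram ordinates. For the integral form of Whittle's likelihood, the corresponding constant is positive but less than half as large.
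\end{abstract}

\section{Introduction}
Put $\Pi:=[-\pi,\pi]$ and $\langle\phi\rangle:=(2\pi)^{-1}\int_\Pi\phi(x)\dd x$, and let $T_n(\phi)$ be the $n\times n$ Toeplitz matrix with entries $\langle e^{i(s-t)x}\phi\rangle$. We observe a stationary Gaussian vector $X=(X_1,\dots,X_n)^\top$ with unknown mean and covariance matrix $T_n(f_\theta)$, where
\[
f_\theta(x)=|2\sin(x/2)|^{-2d}h_\theta(x),\qquad \theta=(d,\theta_2,\dots,\theta_q),\quad |d|<1/2,
\]
and $h_\theta$ is a regular positive factor. Let $m:=\lfloor(n-1)/2\rfloor$ and $\lambda_j:=2\pi j/n$. Let $X^\circ$ be the demeaned sample; for even $n$ we also project out the vector $((-1)^t)_t$. The periodogram and the vector of its ordinates are
\[
P_n(x):=\frac1n\Big|\sum_{t=1}^nX^\circ_te^{itx}\Big|^2,\qquad \bP:=(P_n(\lambda_1),\dots,P_n(\lambda_m)).
\]
We compare the exact log-likelihood $\ell^{\ML}$ of $X^\circ$ with the discrete and continuous forms of Whittle's approximation,
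\[
\ell^{\W}(\theta):=-\sum_{j=1}^m\Big\{\log f_\theta(\lambda_j)+\frac{P_n(\lambda_j)}{f_\theta(\lambda_j)}\Big\},\qquad
\ell^{\CW}(\theta):=-\frac n2\Big\langle\log f_\theta+\frac{P_n}{f_\theta}\Big\rangle .
\]

To first order the approximation costs nothing. Exact and Whittle estimators of $d$ have the same asymptotic variance $\sigma^2/n$; see \cite{FT86,Dah89,LRR12,TYZ25}. Following Hodges and Lehmann \cite{HL70}, we separate such estimators by the deficiency
\begin{equation}\label{def}
\mathrm{def}_n(\widehat d\,):=n-\sigma^2/\E_\theta(\widehat d-d)^2,
\end{equation}
which is the number of observations that $\widehat d$ wastes.

Higher-order theory for ARMA models was developed in \cite{Tan83}, and the difference between the exact and Whittle likelihoods under short memory is analysed in \cite{SY21}. Under long memory, Edgeworth expansions were validated in \cite{LRZ03,AL05} and studied further in \cite{Lie05,LP05}. Their coefficients involve traces of products of Toeplitz matrices whose singularities cancel in pairs. Fox and Taqqu \cite{FT87} approximated such traces by integrals with error $o(n)$. The error bound $O(n^\epsilon)$ was stated in \cite{LP04}, a gap in its proof was found in \cite{GS13}, and Takabatake \cite{Tak22} supplied a new proof. Second-order terms for a product of two factors are studied in \cite{RS11}.

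The bound of \cite{Tak22} is our starting point. The bias and the deficiency of a Whittle estimator are governed by the errors of these trace approximations, so they are hidden in the factor $n^\epsilon$. We compute them. Put
\begin{gather*}
\beta(d):=\frac{d\tan\pi d}{\pi},\qquad
\Lambda_{\W}(d):=\frac{4}{3\pi^2}\tan^2(\pi d)\,(1+\pi d\tan\pi d),\\
\Lambda_{\CW}(d):=\tfrac12\Lambda_{\W}(d)-\tfrac23\beta(d).
\end{gather*}
For $d\neq0$ we have $0<\Lambda_{\CW}<\Lambda_{\W}/2$, and under the assumptions of Section~\ref{S:main} the deficiencies are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Estimator of $d$ & Deficiency\\
\hline
Whittle, either form & $\sim\sigma^2\beta(d)^2\log^4n$\\
discrete Whittle, bias-corrected & $\sim\sigma^2\Lambda_{\W}(d)\log^3n$\\
continuous Whittle, bias-corrected & $\sim\sigma^2\Lambda_{\CW}(d)\log^3n$\\
exact maximum likelihood & $O(\log^2n)$\\
\hline
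\end{tabular}
\end{center}
Our main point is that no function of $\bP$ can improve the second line in the local minimax sense. The vector $\bP$ has already lost the amount $\Lambda_{\W}(d)\log^3n$ of Fisher information. We know of no earlier determination of this loss or of these deficiencies.

Sections~\ref{S:not} and~\ref{S:main} contain the notation and the theorems. Section~\ref{S:prel} describes the covariance matrix of the discrete Fourier transform, and Section~\ref{S:proof} proves the theorems. One lemma is proved in the appendix.

\section{Notation}\label{S:not}
Write $L:=\log n$, $\J:=\{\pm1,\dots,\pm m\}$, $u_j:=\log(n/|j|)$, $\varepsilon_j:=\max(1/|j|,|j|/n)$ and $[x:y]:=\max(|x/y|,|y/x|)$. The positive constants $c,C,\eta$ may change from line to line and do not depend on $n$ or $\theta$. A random quantity is $O_*(a_n)$ if its $L^p(\PP_\theta)$-norm is $O(a_n)$ for every $p<\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\nabla$, $\partial_r$ and $\partial^\alpha$ denote derivatives in $\theta$, and $e_1$ is the first unit vector of $\R^q$. Set
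\[
\psi:=\nabla\log f_\theta,\qquad \F:=\tfrac12\langle\psi\psi^\top\rangle,\qquad w:=\F^{-1}e_1,\qquad \sigma^2:=e_1^\top w .
\]
The Fisher information matrices of $X^\circ$ and $\bP$ are $\F_n$ and $\F_n^{\rm per}$.

Let $U$ be the $n\times2m$ matrix whose columns $j$ and $-j$, for $1\le j\le m$, have entries $\sqrt{2/n}\cos((t-\frac12)\lambda_j)$ and $\sqrt{2/n}\sin((t-\frac12)\lambda_j)$. These columns are orthonormal. With $Y:=U^\top X$ we have $X^\circ=UY$ and $2P_n(\lambda_j)=Y_j^2+Y_{-j}^2$. Define the $\J\times\J$ matrices
\begin{gather*}
\T[\phi]:=U^\top T_n(\phi)U,\qquad D:=\diag(f_\theta(\lambda_j)),\qquad \Psi_r:=\diag(\psi_r(\lambda_j)),\\
\Sigma:=D^{-1/2}\T[f_\theta]D^{-1/2},\qquad \Sigma':=D^{1/2}\T[1/f_\theta]D^{1/2}.
\end{gather*}
Under $\PP_\theta$, the vector $Z:=D^{-1/2}Y$ has law $N(0,\Sigma)$.

Finally we introduce three notions for families of matrices $R$ depending on $n$ and $\theta$.
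\begin{itemize}
\item $R\in\mathcal H$ means $|R_{jk}|\le C|jk|^{-1/2}[j:k]^{-\eta}$.
\item $R\in\A$ means that $\|R\|\le C$, that $|R_{jk}|\le C|jk|^{-1/2}$, and that row $j$ and column $j$ have Euclidean norm at most $C|j|^{-1/2}$. We write $R\in L\A$ if $R/L\in\A$.
\item For $m\times m$ matrices, $R\approx g$ means that $g\in C^1(\R)$, $|g(v)|+|g'(v)|\le Ce^{-\eta|v|}$ and
\[
|\sqrt{jk}\,R_{jk}-g(\log(j/k))|\le C[j:k]^{-\eta}\varepsilon_j^{\eta},\qquad 1\le j,k\le m .
\]
\end{itemize}

\section{Main Results}\label{S:main}
Let $\Theta\subset(-\frac12,\frac12)\times\R^{q-1}$ be compact and convex with non-empty interior. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The function $\log h_\theta(x)$ is even and $2\pi$-periodic in $x$. For $|\alpha|\le4$ and $l\le3$, the derivatives $\partial^\alpha\partial_x^l\log h_\theta(x)$ are continuous for $\theta\in\Theta$ and $x\notin2\pi\mathbb Z$. On $0<|x|\le\pi$ they are bounded by $C$ if $l=0$ and by $C|x|^{\gamma-l}$ if $l\ge1$, for some $\gamma\in(0,1]$.
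\item[(A2)] The map $\theta\mapsto f_\theta$ is injective, and $\F$ is positive definite on $\Theta$.
\end{enumerate}
These conditions cover fractional Gaussian noise, with $d=H-\frac12$, and identifiable stationary invertible ARFIMA models. The error terms below are uniform on compact subsets of the interior of $\Theta$.

\begin{theorem}\label{T:info}
We have $\F_n=n\F+O(L^2)$, whereas
\[
\F_n^{\rm per}=n\F-\Lambda_{\W}(d)L^3\,e_1e_1^\top+O(L^2).
\]
\end{theorem}

For $\star\in\{\ML,\W,\CW\}$ let $\widehat\theta^\star$ be a measurable maximizer of $\ell^\star$ over $\Theta$, with first coordinate $\widehat d^\star$. For $\star\in\{\W,\CW\}$ define the corrected estimator
\[
\widetilde\theta^\star:=\widehat\theta^\star-\frac{L^2}{n}\,\beta(\widehat d^\star)\,w(\widehat\theta^\star).
\]
Write $\mathrm{MSE}(\widehat\theta):=\E_\theta(\widehat\theta-\theta)(\widehat\theta-\theta)^\top$, and let $\Phi$ be the standard normal distribution function.

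\begin{theorem}\label{T:est}
Let $\star\in\{\W,\CW\}$ and let $\theta$ be an interior point of $\Theta$.
\begin{enumerate}[$(1)$]
\item We have $\E_\theta\widehat\theta^\star-\theta=n^{-1}\beta(d)L^2w+O(L/n)$, and
\begin{align*}
n^2\,\mathrm{MSE}(\widehat\theta^{\star})&=n\F^{-1}+\beta(d)^2L^4\,ww^\top+O(L^3),\\
n^2\,\mathrm{MSE}(\widetilde\theta^{\star})&=n\F^{-1}+\Lambda_\star(d)L^3\,ww^\top+O(L^2),\\
n^2\,\mathrm{MSE}(\widehat\theta^{\ML})&=n\F^{-1}+O(L^2).
\end{align*}
\item The vector $L^{-3/2}\{n(\widehat\theta^\star-\widehat\theta^{\ML})-\beta(d)L^2w\}$ converges in law to $N(0,\Lambda_\star(d)ww^\top)$.
\item Uniformly in $x\in\R$,
\[
\PP_\theta\big(\sqrt n(\widehat d^\star-d)\le\sigma x\big)=\Phi(x)-\sigma\beta(d)\frac{L^2}{\sqrt n}\Phi'(x)+O\Big(\frac{L}{\sqrt n}\Big).
\]
For $\widetilde\theta^\star$ and $\widehat\theta^{\ML}$ the same formula holds without the middle term.
\end{enumerate}
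\end{theorem}

The estimator $\widetilde\theta^{\W}$ attains the following lower bound.

\begin{theorem}\label{T:opt}
Let $\mathbf a\in\R^q\setminus\{0\}$, and let $\varpi$ be a probability density such that $\sqrt\varpi$ is $C^1$ with compact support in the interior of $\Theta$. There is a constant $C$ such that, for all large $n$, every measurable function $t_n$ of $\bP$ satisfies
\[
n^2\!\int\E_\theta(t_n-\mathbf a^\top\theta)^2\,\varpi\dd\theta\ \ge\int\big\{n\,\mathbf a^\top\F^{-1}\mathbf a+\Lambda_{\W}(d)L^3(\mathbf a^\top w)^2\big\}\varpi\dd\theta-CL^2 .
\]
In particular, let $t_n$ be any estimators of $d$ based on $\bP$, and let $\mathcal U\subset\Theta$ be any neighbourhood of an interior point $\theta_0$. Then
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal U}L^{-3}\,\mathrm{def}_n(t_n)\ge\sigma^2(\theta_0)\Lambda_{\W}(d_0).
\]
\end{theorem}

\begin{remark}\rm
In the ARFIMA$(0,d,0)$ model $\sigma^2=6/\pi^2$, so the minimax deficiency is asymptotic to $8\pi^{-4}\tan^2(\pi d)(1+\pi d\tan\pi d)\log^3n$. Theorem~\ref{T:opt} applies, for example, to the de-biased Whittle estimator \cite{SOG19} when it is computed from $\bP$. It does not apply to tapered periodograms or to $\ell^{\CW}$, which are not functions of $\bP$. At $d=0$ the constants vanish and only the remainder bounds are left. Each remainder is smaller than the preceding term by just one factor $\log n$, so we make no claim of numerical accuracy at moderate $n$.
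\end{remark}

\section{Preliminary Lemmas}\label{S:prel}
It is known that the Fourier coefficients of a long-memory series stay correlated at low frequencies \cite{HB93,Rob95,CHL06}. We need the following sharp description, which is proved in Appendix~\ref{App}. Put
\[
g_{\pm,d}(v):=\frac{\tan\pi d}{2\pi}\Big(\frac{\sinh (dv)}{\sinh(v/2)}\mp\frac{\cosh (dv)}{\cosh(v/2)}\Big).
\]
All estimates in this section are uniform on $\Theta$.

\begin{lemma}\label{L:dft}
For even real $\phi$, the matrix $\T[\phi]$ is the direct sum of two $m\times m$ blocks, indexed by $j>0$ and $j<0$. We mark them by superscripts $+$ and $-$.
\begin{enumerate}[$(1)$]
\item Let $0\le\kappa<1/2$ and $j,k\in\J$. Let $\phi$ be even, $2\pi$-periodic and $C^3$ outside $2\pi\mathbb Z$, with
\begin{equation}\label{symbol}
|x|^l|\phi^{(l)}(x)|\le([x:\lambda_j][x:\lambda_k])^\kappa,\qquad 0<|x|\le\pi,\quad 0\le l\le3.
\end{equation}
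Then $|\T[\phi]_{jk}-\delta_{jk}\phi(\lambda_j)|\le C|jk|^{-1/2}[j:k]^{-\eta}$, where $C$ and $\eta$ depend only on $\kappa$.
\item We have $(\Sigma-I)^\pm\approx g_{\pm,d}$ and $(\Sigma'-I)^\pm\approx g_{\pm,-d}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:alg}
\begin{enumerate}[$(1)$]
\item We have $\mathcal H\subset\A$. Let $R,R'\in\A$ and $\|B\|\le C$. Then $RBR'\in\A$, and $BR,RB\in\A$ if $B$ is diagonal. Moreover $|\Tr R|+\|R\|_F^2\le CL$.
\item If $R_1\approx g_1$ and $R_2\approx g_2$, then $R_1R_2\approx g_1*g_2$.
\item Let $\Omega\in\{\Sigma,\Sigma',\Sigma^{-1}\}$. Then $\partial^\alpha(\Omega-I)\in\A$ for $|\alpha|\le4$, and the commutators $[\Psi_r,\Omega]$ belong to $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\sum_k|k|^{-1}[j:k]^{-\eta}\le C$. For $R\in\mathcal H$ this gives the row and column bounds, and it gives $\|R\|\le C$ by Schur's test with weights $|k|^{-1/2}$. The other claims follow from the definition of $\A$ and the Cauchy--Schwarz inequality.

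(2) Take a common exponent $\eta\le1$ and write
\[
\sqrt{jk}\,(R_1R_2)_{jk}=\sum_{l=1}^m l^{-1}\big(\sqrt{jl}\,(R_1)_{jl}\big)\big(\sqrt{lk}\,(R_2)_{lk}\big).
\]
Both this sum and $g_1*g_2(\log(j/k))$ are $O([j:k]^{-\eta/2})$. Their difference is also $O(\varepsilon_j^{\eta/2})$. Indeed, replacing the two brackets by $g_1$ and $g_2$ costs $O(\varepsilon_j^{\eta/2})$, because $\varepsilon_l\le\min(1,\varepsilon_j[j:l])$. Replacing the sum by an integral in $\log l$ over $[0,\log(m+1)]$ costs $O(\sum_ll^{-2}[j:l]^{-\eta})=O(j^{-\eta/2})$. Extending that integral to $\R$ costs $O(\varepsilon_j^\eta)$. The geometric mean of the two bounds on the difference proves the claim.

(3) Fix $\kappa\in(\max_\Theta|d|,\frac12)$ and take $\phi=\partial^\alpha\{f_\theta(x)(f_\theta(\lambda_j)f_\theta(\lambda_k))^{-1/2}\}$. By (A1), differentiation in $\theta$ costs only powers of $1+\log([x:\lambda_j][x:\lambda_k])$, so $\phi/C$ satisfies \eqref{symbol}. Hence $\partial^\alpha(\Sigma-I)\in\mathcal H$. Since $|\psi(\lambda_j)-\psi(\lambda_k)|\le C(1+\log[j:k])$, also $[\Psi_r,\Sigma]\in\mathcal H$. The same argument applies to $\Sigma'$.

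For $y\in\R^{\J}$, let $p_\pm$ be the trigonometric polynomials with coefficient vectors $UD^{\pm1/2}y$. Then
\[
|y|^4=\langle p_-\overline{p_+}\rangle^2\le\langle|p_-|^2f_\theta\rangle\langle|p_+|^2/f_\theta\rangle=(y^\top\Sigma y)(y^\top\Sigma'y).
\]
Thus $\|\Sigma^{-1}\|\le\|\Sigma'\|\le C$. With $G:=\Sigma-I$ we have
\[
\Sigma^{-1}-I=-G+G\Sigma^{-1}G,\qquad \partial_r\Sigma^{-1}=-\Sigma^{-1}(\partial_rG)\Sigma^{-1},
\]
and $[\Psi_r,\Sigma^{-1}]=-\Sigma^{-1}[\Psi_r,\Sigma]\Sigma^{-1}$. Part (1) and induction on $|\alpha|$ finish the proof.
\end{proof}

We also use Riemann sums. Let $p\in\{1,2\}$, and suppose that $|\phi(x)|\le C\log^p(2\pi/|x|)$ and $|x\phi'(x)|\le C\log^{p-1}(2\pi/|x|)$. The variation of $\phi$ on $1/n\le|x|\le\pi$ is $O(L^p)$, and so is $n\int_{|x|\le\lambda_1}|\phi|$. Therefore
\begin{equation}\label{riemann}
\sum_{j\in\J}\phi(\lambda_j)=n\langle\phi\rangle+O(L^p).
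\end{equation}

The last lemma lists standard facts, specialized to $\|\Sigma\|\le C$. The tail bound is the Hanson--Wright inequality \cite{RV13}.

\begin{lemma}\label{L:quad}
For symmetric $M$ put $\xi_M:=Z^\top MZ-\Tr(M\Sigma)$. This is a weighted sum of independent centred $\chi^2_1$ variables, with weights bounded by $C\|M\|$. Moreover
\begin{gather*}
\E\,\xi_M\xi_{M'}=2\Tr(M\Sigma M'\Sigma),\qquad|\E\,\xi_M\xi_{M'}\xi_{M''}|\le C\|M\|\|M'\|_F\|M''\|_F,\\
\PP\big(|\xi_M|>C(\|M\|_F\sqrt t+\|M\|t)\big)\le2e^{-t},\qquad t>0.
\end{gather*}
In particular $\xi_M=O_*(\|M\|_F)$.
\end{lemma}

\section{Proofs of Theorems~\ref{T:info}--\ref{T:opt}}\label{S:proof}
\subsection{Outline of the Proofs}
Up to additive constants, the three log-likelihoods have the common form
\begin{equation}\label{common}
\ell^\star(\theta)=-\tfrac12c^\star(\theta)-\tfrac12Z^\top\Omega^\star Z,\qquad \Omega^{\ML}=\Sigma^{-1},\quad\Omega^{\W}=I,\quad\Omega^{\CW}=\Sigma'.
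\end{equation}
Here $Z=D^{-1/2}Y$ depends on $\theta$, and
\[
c^{\W}=\log\det D,\qquad c^{\ML}=c^{\W}+\log\det\Sigma,\qquad c^{\CW}=n\langle\log f_\theta\rangle .
\]
Set
\[
S^\star:=\nabla\ell^\star,\quad\mu^\star:=\E S^\star,\quad\bar S^\star:=S^\star-\mu^\star,\quad A^\star:=-n^{-1}\E\nabla^2\ell^\star,\quad Q^\star:=S^\star-S^{\ML}.
\]
Put $\beta_{\W}=\beta_{\CW}=\beta(d)$ and $\beta_{\ML}=\Lambda_{\ML}=0$. We drop $\star$ when no confusion can arise.

Since $\partial_rZ=-\frac12\Psi_rZ$, the score is
\begin{equation}\label{score}
S_r=\tfrac12Z^\top M_rZ-\tfrac12\partial_rc^\star,\qquad M_r:=\tfrac12(\Psi_r\Omega+\Omega\Psi_r)-\partial_r\Omega .
\end{equation}
We have $\|\Psi_r\|\le CL$, so Lemma~\ref{L:alg} gives $M_r-\Psi_r\in L\A$ and $\|M_r\|\le CL$. The theorems rest on the following three statements.

\begin{proposition}\label{P:key}
Let $\star\in\{\ML,\W,\CW\}$.
\begin{enumerate}[$(1)$]
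\item There are symmetric matrices $V^\star=O(L^3)$, with $V^{\ML}=0$, such that
\begin{gather*}
\mu^\star=\beta_\star L^2e_1+O(L),\qquad nA^\star=n\F+V^\star+O(L^2),\\
\Cov S^\star=n\F+2V^\star+\Lambda_\star L^3e_1e_1^\top+O(L^2),\\
\Cov Q^\star=\Lambda_\star L^3e_1e_1^\top+O(L^2).
\end{gather*}
\item If $R\in\A$, then $\Var\big(\E[Z^\top RZ\mid\bP]\big)\le C$.
\item We have
\begin{equation}\label{expansion}
nA^\star(\widehat\theta^\star-\theta)=\bar S^\star+\mu^\star+\Xi^\star+O_*(L^2/\sqrt n),
\end{equation}
where $\Xi^\star=O_*(1)$, $\E[\bar S^\star\Xi^{\star\top}]=O(L)$ and $\PP(|\Xi^\star|>CL)\le C/n$.
\end{enumerate}
\end{proposition}

\begin{remark}\rm
Part (2) is the source of the lower bound. The variance of $Z^\top RZ$ can be of order $\log n$, yet the $m$ ordinates together explain only a bounded part of it, even through nonlinear functions. The expression of lost information as a conditional variance of the score goes back to Fisher; see \cite{Efr75}. The logarithms in part (1) arise from approximate dilation invariance, as in the theorem of Landau and Widom \cite{LW80}.
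\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:info}]
The first claim is part (1) of the proposition for $\star=\ML$. The density $p_\theta$ of $\bP$ is obtained by integrating that of $Y$ over the $m$ phases. It is therefore positive and $C^1$ in $\theta$, with $\nabla\log p_\theta=\E[S^{\ML}\mid\bP]$. Since $S^{\W}$ is a function of $\bP$,
\[
\F_n-\F_n^{\rm per}=\E\Cov(S^{\ML}\mid\bP)=\E\Cov(Q^{\W}\mid\bP)=\Cov Q^{\W}-\Cov\E[Q^{\W}\mid\bP].
\]
By \eqref{score}, each coordinate of $Q^{\W}$ is a constant plus $LZ^\top RZ$ with $R\in\A$. Part (2) shows that the last covariance is $O(L^2)$, and part (1) evaluates $\Cov Q^{\W}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:est}]
By part (1) of the proposition,
\[
A^{-1}=\F^{-1}-n^{-1}\F^{-1}V\F^{-1}+O(L^2/n),
\]
and $\bar S=O_*(\sqrt n)$ by Lemma~\ref{L:quad}. Hence \eqref{expansion} gives $\widehat\theta-\theta=O_*(n^{-1/2})$. The map $\theta\mapsto\beta(d)w$ is Lipschitz. So \eqref{expansion} also holds for $\widetilde\theta$, with $\mu$ replaced by $\mu-\beta(d)L^2Aw=O(L)$.

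Taking expectations in \eqref{expansion} gives the bias. Taking second moments gives
\[
n^2\,\mathrm{MSE}=A^{-1}(\Cov S+\mu\mu^\top)A^{-1}+O(L^2).
\]
The terms containing $V$ cancel:
\[
A^{-1}(\Cov S)A^{-1}=n\F^{-1}+\Lambda_\star L^3ww^\top+O(L^2).
\]
Inserting the value of $\mu$ for each estimator proves (1).

Next, \eqref{expansion} gives $n(\widehat\theta^\star-\widehat\theta^{\ML})=\F^{-1}Q^\star+O_*(1)$. For $r\ge2$, both the mean and the standard deviation of $Q^\star_r$ are $O(L)$. The variable $Q^\star_1$ has mean $\beta L^2+O(L)$, variance $\Lambda_\star L^3+O(L^2)$ and $\chi^2$ weights $O(L)$. Lyapunov's theorem proves (2) if $d\ne0$, and Chebyshev's inequality does so if $d=0$.

Finally, outside an event of probability $O(1/n)$,
\[
\sqrt n(\widehat d^\star-d)=n^{-1/2}e_1^\top A^{-1}\bar S+n^{-1/2}\sigma^2\beta_\star L^2+O(L/\sqrt n).
\]
For the corrected estimators the middle term is absent. The first term has variance $\sigma^2+O(L^3/n)$ and $\chi^2$ weights $O(L/\sqrt n)$. The Berry--Esseen theorem now gives (3).
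\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:opt}]
We use the van Trees argument in the form given in \cite{GL95}. We may assume that the integrated risk is finite. Put $\mathbf v:=\F^{-1}\mathbf a$ and $v_0:=\int\mathbf a^\top\mathbf v\,\varpi\dd\theta$, and let
\[
\zeta:=\mathbf v^\top\nabla\log p_\theta+\mathrm{div}(\varpi\mathbf v)/\varpi .
\]
Integration by parts in $\theta$ gives $\int\E_\theta[(t_n-\mathbf a^\top\theta)\zeta]\,\varpi\dd\theta=v_0$. By Theorem~\ref{T:info},
\[
\int\E_\theta\zeta^2\,\varpi\dd\theta=\int\mathbf v^\top\F_n^{\rm per}\mathbf v\,\varpi\dd\theta+O(1)=nv_0-L^3\!\int\Lambda_{\W}(d)(\mathbf a^\top w)^2\varpi\dd\theta+O(L^2).
\]
By the Cauchy--Schwarz inequality, the integrated risk is at least $v_0^2$ divided by this quantity. Expanding the quotient proves the first claim.

For $\mathbf a=e_1$, some point of the support of $\varpi$ therefore satisfies
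\[
n^2\E_\theta(t_n-d)^2\ge n\sigma^2+\sigma^4\Lambda_{\W}L^3-CL^2 .
\]
At that point \eqref{def} is at least $\sigma^2\Lambda_{\W}L^3-CL^2$. Shrinking the support to $\theta_0$ proves the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{P:key}~(1)}
The derivatives of $\log\det\Sigma$ are traces of matrices in $\A$. Together with \eqref{riemann}, this gives
\begin{equation}\label{cstar}
\partial^\alpha c^\star=\partial^\alpha\log\det D+O(L),\qquad1\le|\alpha|\le4 .
\end{equation}
Put $N:=\Omega\Sigma-I$, so that $N^{\ML}=0$. The matrices $\partial_s\Psi_r$ are bounded, and Lemma~\ref{L:alg} yields
\[
N,\ [\Psi_r,N]\in\A,\qquad M_r\Sigma-\Psi_r(I+N)\in\A,\qquad(\partial_sM_r)\Sigma-\partial_s\Psi_r\in L\A .
\]
Differentiating \eqref{score} gives
\[
-\partial_sS_r=\tfrac12Z^\top(\Psi_sM_r-\partial_sM_r)Z+\tfrac12\partial_r\partial_sc^\star .
\]
Traces are $O(L)$ on $\A$ and $O(L^2)$ on $L\A$. Hence, by \eqref{cstar} and Lemma~\ref{L:quad},
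\begin{align*}
\mu_r&=\tfrac12\Tr(\Psi_rN)+O(L),\\
nA_{rs}&=\tfrac12\Tr(\Psi_r\Psi_s(I+N))+O(L^2),\\
\Cov(S_r,S_s)&=\tfrac12\Tr(\Psi_r\Psi_s(I+N)^2)+O(L^2),\\
\Cov(Q_r,Q_s)&=\tfrac12\Tr(\Psi_r\Psi_sN^2)+O(L^2).
\end{align*}
In the last two lines we commuted $\Psi_s$ with $N$, at a cost of $O(L^2)$. By \eqref{riemann}, $\frac12\Tr(\Psi_r\Psi_s)=n\F_{rs}+O(L^2)$. Set $V_{rs}:=\frac12\Tr(\Psi_r\Psi_sN)=O(L^3)$. It remains to evaluate $\Tr(\Psi_rN)$ and $\Tr(\Psi_r\Psi_sN^2)$ for $\star\in\{\W,\CW\}$.

By Lemmas~\ref{L:dft}~(2) and~\ref{L:alg}~(2), $N^\pm\approx\nu_\pm$, where
\[
\nu^{\W}_\pm=g_{\pm,d},\qquad\nu^{\CW}_\pm=g_{\pm,d}+g_{\pm,-d}+g_{\pm,d}*g_{\pm,-d}.
\]
Write $\widehat\nu(y):=\int e^{iyv}\nu(v)\dd v$. For $p=1,2$, Lemma~\ref{L:alg}~(2) and Fourier inversion give
\[
(N^p)_{jj}+(N^p)_{-j,-j}=\frac{\rho_p+O(\varepsilon_j^\eta)}{j},\qquad\rho_p:=\frac1{2\pi}\int_\R\big(\widehat\nu_+^{\,p}+\widehat\nu_-^{\,p}\big)\dd y .
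\]
Now $\psi(\lambda_j)=2u_je_1+O(1)$ and $\sum_{j=1}^m\varepsilon_j^\eta/j\le C$, while $\sum_{j=1}^mu_j^p/j=L^{p+1}/(p+1)+O(L^p)$. Consequently
\begin{equation}\label{traces}
\begin{split}
\tfrac12\Tr(\Psi_rN)&=\tfrac12\rho_1L^2\delta_{r1}+O(L),\\
\tfrac12\Tr(\Psi_r\Psi_sN^2)&=\tfrac23\rho_2L^3\delta_{r1}\delta_{s1}+O(L^2).
\end{split}
\end{equation}

To compute $\rho_p$, let $\varsigma:=\sin\pi d$. By \cite[3.981]{GR}, the Fourier transforms of the functions $\sinh(dv)/\sinh(v/2)$ and $\cosh(dv)/\cosh(v/2)$ are
\[
\frac{2\pi\varsigma\cos\pi d}{\cosh^2\pi y-\varsigma^2}\qquad\text{and}\qquad\frac{2\pi\cos(\pi d)\cosh\pi y}{\cosh^2\pi y-\varsigma^2}.
\]
Therefore
\[
\widehat\nu^{\W}_\pm(y)=\frac{\mp\varsigma}{\cosh\pi y\pm\varsigma},\qquad
\widehat\nu^{\CW}_\pm(y)=\frac{\varsigma^2}{\cosh^2\pi y-\varsigma^2}.
\]
For $0<\varphi<\pi$,
\[
\int_\R\frac{\dd y}{\cosh\pi y+\cos\varphi}=\frac{2\varphi}{\pi\sin\varphi},\qquad
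\int_\R\frac{\dd y}{(\cosh\pi y+\cos\varphi)^2}=\frac{2(\sin\varphi-\varphi\cos\varphi)}{\pi\sin^3\varphi}.
\]
Taking $\varphi=\pi/2\mp\pi d$ gives $\rho_1^{\W}=2\beta(d)$ and $\rho_2^{\W}=\frac32\Lambda_{\W}(d)$. The sum of $\widehat\nu^{\W}_+$ and $\widehat\nu^{\W}_-$ is $2\widehat\nu^{\CW}_\pm$, and their product is $-\widehat\nu^{\CW}_\pm$. It follows that $\rho_1^{\CW}=\rho_1^{\W}$ and
\[
\rho_2^{\CW}=\tfrac12(\rho_2^{\W}-\rho_1^{\W})=\tfrac32\Lambda_{\CW}(d).
\]
Inserting these values in \eqref{traces} completes the proof. Since $\rho_2^{\CW}$ is the integral of a square, we also see that $\Lambda_{\CW}(d)>0$ for $d\ne0$.

\subsection{Proof of Proposition~\ref{P:key}~(2)}
We integrate by parts in the phases. Put $K:=\Sigma^{-1}-I$ and $B:=\Sigma R$. The matrices $K$, $B$, $K\Sigma$ and $B\Sigma$ belong to $\A$. For $1\le j\le m$ and a matrix $M$, define
\[
\mathcal D_j:=Z_j\frac{\partial}{\partial Z_{-j}}-Z_{-j}\frac{\partial}{\partial Z_j},\qquad\omega_j(M):=Z_j(MZ)_{-j}-Z_{-j}(MZ)_j .
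\]
Thus $\mathcal D_j$ is differentiation in the polar angle of $(Z_j,Z_{-j})$, and conditioning on $\bP$ fixes exactly the $m$ radii. Since $\mathcal D_j|Z|^2=0$, the density $p_Z$ of $Z$ satisfies $\mathcal D_j\log p_Z=-\omega_j(K)$. The integral of $\mathcal D_j(\omega_j(B)p_Z)$ over the angles vanishes, so
\begin{equation}\label{ward}
\E\big[\omega_j(B)\omega_j(K)-\mathcal D_j\omega_j(B)\mid\bP\big]=0 .
\end{equation}

Direct computation gives
\[
-\sum_{j=1}^m\mathcal D_j\omega_j(B)=Z^\top BZ-\Upsilon_1,\qquad\sum_{j=1}^m\omega_j(B)\omega_j(K)=Z^\top KBZ+\Upsilon_2,
\]
where
\begin{align*}
\Upsilon_1&:=\sum_{j\in\J}\big(B_{jj}Z_{-j}^2-B_{j,-j}Z_jZ_{-j}\big),\\
\Upsilon_2&:=\sum_{j\in\J}\big\{(Z_{-j}^2-1)(BZ)_j(KZ)_j-Z_jZ_{-j}(BZ)_j(KZ)_{-j}\big\}.
\end{align*}
Since $B+KB=R$, summing \eqref{ward} yields
\[
\E[Z^\top RZ\mid\bP]=\E[\Upsilon_1-\Upsilon_2\mid\bP].
\]
By Lemma~\ref{L:quad}, $\Var\Upsilon_1\le C\sum_jj^{-2}\le C$. It remains to show that $\E\Upsilon_2^2\le C$.

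Let $\mathcal G$ be the collection of Gaussian variables $|j|^{1/2}(BZ)_j$ and $|j|^{1/2}(KZ)_j$, $j\in\J$. The row bounds for $B$ and $K$ show that their variances are bounded. The entry bounds for $B\Sigma$ and $K\Sigma$ show that each of them has covariance $O(|k|^{-1/2})$ with $Z_k$. Write the $j$th summand of $\Upsilon_2$ as $|j|^{-1}\upsilon_j$. Then $\upsilon_j$ is a fixed polynomial in $Z_{\pm j}$ and three members of $\mathcal G$, so $\E\upsilon_j^2\le C$.

Let $|j|<|k|$, and expand $\E\upsilon_j\upsilon_k$ by Wick's formula. The variables $Z_{\pm k}$ appear explicitly only through one factor, $Z_{-k}^2-1$ or $Z_kZ_{-k}$. There are two kinds of terms.
\begin{itemize}
\item The terms in which the two variables of this factor are paired with each other, combined with those coming from the constant $-1$, carry the coefficient $\Sigma_{-k,-k}-1$ or $\Sigma_{k,-k}$. Both are $O(1/|k|)$.
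\item In every other term, each of the two variables is paired with $Z_{\pm j}$ or with a member of $\mathcal G$. Each such pairing contributes $O(|k|^{-1/2})$.
\end{itemize}
Thus $|\E\upsilon_j\upsilon_k|\le C/|k|$, and
\[
\E\Upsilon_2^2\le C\sum_{j\ge1}\frac1{j^2}+C\sum_{1\le j<k}\frac1{jk^2}\le C .
\]

\subsection{Proof of Proposition~\ref{P:key}~(3)}
We first localize the estimators.

\begin{lemma}\label{L:cons}
For each fixed $c_0>0$ and each $\star$,
\[
\sup_{\theta\in\Theta}\PP_\theta\big(|\widehat\theta^\star-\theta|\ge c_0n^{-1/4}\big)\le C\exp(-cn^{1/4}).
\]
\end{lemma}

\begin{proof}
We have $\|D^{\pm1}\|\le Cn$. Hence $|Y|^2\le n^3$ outside an event of probability $Ce^{-n}$, and in that case \eqref{score} gives $\sup_\Theta|\nabla\ell^\star|\le n^C$. There is therefore a deterministic net of at most $n^C$ points of $\Theta$ which contains a point $\theta'$ with $|\theta'-\widehat\theta^\star|\le1/n$ and $\ell^\star(\theta')\ge\ell^\star(\theta)-1$. By a union bound, it suffices to prove
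\begin{equation}\label{onepoint}
\PP_\theta\big(\ell^\star(\theta')\ge\ell^\star(\theta)-1\big)\le C\exp(-cn^{1/4})
\end{equation}
for each $\theta'$ with $\delta:=|\theta'-\theta|\ge\frac12c_0n^{-1/4}$.

Put $\tau:=\log(f_{\theta'}/f_\theta)$ and $\chi:=\tau^2/(3+3\tau^2)$, so that $e^{-\tau}-1\ge\chi-\tau$. We claim that $\langle\chi\rangle\ge c\delta^2$ for all pairs in $\Theta$. Otherwise take a convergent sequence of pairs along which $\langle\chi\rangle/\delta^2\to0$. By Fatou's lemma, distinct limits contradict injectivity, and equal limits contradict the positive definiteness of $\F$.

For $\star=\W$ and $\star=\CW$, the quantity $2\{\ell^\star(\theta)-\ell^\star(\theta')\}$ is bounded below by
\[
\sum_{j\in\J}\big\{\tau(\lambda_j)+(\chi-\tau)(\lambda_j)Z_j^2\big\}\qquad\text{and}\qquad n\big\langle\tau+(\chi-\tau)P_n/f_\theta\big\rangle,
\]
respectively. Both $\tau$ and $\chi$ are $O(\delta\log(2\pi/|x|))$, and their $l$th derivatives are $O(\delta|x|^{-l})$ for $1\le l\le3$. By Lemma~\ref{L:dft}~(1), the matrix $D^{1/2}\T[(\chi-\tau)/f_\theta]D^{1/2}$ of the second quadratic form differs from the diagonal matrix of the first by $\delta LR$, with $R\in\mathcal H$. Using \eqref{riemann}, we see that both lower bounds have mean $n\langle\chi\rangle+O(\delta L^2)\ge cn\delta^2$ for large $n$. Their matrices have Frobenius norm $O(\delta\sqrt n)$. Lemma~\ref{L:quad} bounds the probability in \eqref{onepoint} by $Ce^{-c\delta\sqrt n}$, which proves the lemma for $\W$ and $\CW$.

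For $\star=\ML$ we use Le Cam's testing argument \cite{LeC73}. Let $\mathcal E:=\{|\widehat\theta^{\W}-\theta|\ge\delta/2\}$. The probability in \eqref{onepoint} is at most $\PP_\theta(\mathcal E)+e\,\PP_{\theta'}(\mathcal E^c)$. On $\mathcal E^c$ we have $|\widehat\theta^{\W}-\theta'|\ge\delta/2$, so the case $\star=\W$ bounds both terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:key}~(3)]
Let $1\le|\alpha|\le4$. Then $\partial^\alpha(Z^\top\Omega Z)$ is a finite sum of terms $Z^\top D_1RD_2Z$. Here $R=I$ or $R\in\A$, and $D_1,D_2$ are diagonal with entries $O(u_j^{p_1})$ and $O(u_j^{p_2})$, where $p_1+p_2\le|\alpha|$. Since $\sum_ju_j^p=O(n)$ for every $p$, the matrix $D_1RD_2$ has Frobenius norm $O(\sqrt n)$ and operator norm $O(L^{|\alpha|})$. In particular $\partial^\alpha\ell-\E\partial^\alpha\ell=O_*(\sqrt n)$.

If $|\theta'-\theta|\le n^{-1/4}$, the ratios $f_\theta(\lambda_j)/f_{\theta'}(\lambda_j)$ are bounded. The entry bound in the definition of $\A$ and \eqref{cstar} then give
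\[
\sup_{|\theta'-\theta|\le n^{-1/4}}|\partial^\alpha\ell(\theta')|\le Cn+C\sum_ju_j^4Z_j^2+C\Big(\sum_ju_j^4|j|^{-1/2}|Z_j|\Big)^2=O_*(n).
\]
The last step uses Minkowski's inequality and $\sum_ju_j^4|j|^{-1/2}=O(\sqrt n)$.

Put $\Delta:=\widehat\theta-\theta$, $\bar H:=\nabla^2\ell+nA$ and $\mathcal J:=n^{-1}\E\nabla^3\ell=O(1)$. On the event $|\Delta|\le n^{-1/4}$, the point $\widehat\theta$ is interior for large $n$, so $\nabla\ell(\widehat\theta)=0$. Taylor's formula gives
\begin{equation}\label{taylor}
nA\Delta=\bar S+\mu+\bar H\Delta+\tfrac n2\mathcal J[\Delta,\Delta]+O_*(\sqrt n)|\Delta|^2+O_*(n)|\Delta|^3+O_*(n^{-1}).
\end{equation}
The last term accounts for the complementary event, by Lemma~\ref{L:cons} and the boundedness of $\Theta$.

Lemma~\ref{L:cons} gives $\Delta=O_*(n^{-1/4})$. Substituting this in \eqref{taylor} gives $\Delta=O_*(n^{-1/2})$. A second substitution gives $\Delta=n^{-1}A^{-1}\bar S+O_*(L^2/n)$. A third gives \eqref{expansion}, with
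\[
\Xi:=n^{-1}\big(\bar HA^{-1}\bar S+\tfrac12\mathcal J[A^{-1}\bar S,A^{-1}\bar S]\big)=O_*(1).
\]
The entries of $n\E[\bar S\,\Xi^\top]$ are bounded linear combinations of third moments of centred quadratic forms. Each such moment contains a coordinate of $\bar S$, whose matrix has norm $O(L)$, so it is $O(nL)$ by Lemma~\ref{L:quad}. Finally, the tail bound of that lemma with $t=L$ shows that $|\bar S|+|\bar H|\le C\sqrt{nL}$ with probability $1-O(1/n)$. On this event $|\Xi|\le CL$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{L:dft}}\label{App}
For $j,k\in\J$ put $a:=\lambda_j$, $b:=\lambda_k$ and $s(x):=\sin\frac{x-a}2\sin\frac{x-b}2$. Define
\[
\Gamma_{jk}[\phi]:=\Big\langle\frac{\phi(x)\sin^2(nx/2)}{s(x)}\Big\rangle-n\delta_{jk}\phi(a).
\]
These numbers are real, and $\Gamma_{-j,-k}=\Gamma_{jk}$. The geometric sum
\[
\sum_{t=1}^ne^{i(t-1/2)a-itx}=e^{-i(n+1)x/2}\,\frac{\sin(nx/2)}{\sin((x-a)/2)}
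\]
therefore shows that $\T[\phi]$ is block diagonal, with
\begin{equation}\label{blocks}
\T[\phi]^\pm_{jk}=\delta_{jk}\phi(\lambda_j)+n^{-1}\big(\Gamma_{jk}[\phi]\pm\Gamma_{j,-k}[\phi]\big),\qquad1\le j,k\le m .
\end{equation}
Since $n^{-1}|jk|^{1/2}=|ab|^{1/2}/(2\pi)$, our task is to estimate $|ab|^{1/2}\Gamma$, where $\Gamma:=\Gamma_{jk}$. Let $\widetilde\phi(y):=\mathrm{p.v.}\langle\phi(x)\cot\frac{y-x}2\rangle$ be the conjugate function. We compare $\Gamma$ with
\[
\Gamma^\infty[\phi]:=-\frac{\widetilde\phi(a)-\widetilde\phi(b)}{2\sin((a-b)/2)},
\]
which is read as $-\widetilde\phi\,'(a)$ if $a=b$. We use the identity
\begin{equation}\label{cot}
\sin\tfrac{a-b}2\,/\,s(x)=\cot\tfrac{x-a}2-\cot\tfrac{x-b}2 .
\end{equation}

\emph{Step 1: a single scale.} Let $0<\varrho\le\pi$. Suppose that $\phi$ is even, periodic and $C^3$, vanishes for $\varrho<|x|\le\pi$, and satisfies $|\phi^{(l)}|\le\varrho^{-l}$ for $l\le3$. We claim that
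\begin{equation}\label{single}
|\Gamma^\infty[\phi]|+(1+n\varrho)\,|\Gamma[\phi]-\Gamma^\infty[\phi]|\le\frac{C\varrho}{(\varrho+|a|)(\varrho+|b|)}\le\frac{C}{(|ab|\,[\varrho:a][\varrho:b])^{1/2}} .
\end{equation}
By symmetry, assume $|a|\le|b|$.

If $|a|\ge2\varrho$, then $|s|\ge c|ab|$ and $|s'/s|\le C/\varrho$ on the support of $\phi$. By \eqref{cot}, $\Gamma^\infty=\frac12\langle\phi/s\rangle$ and $\Gamma-\Gamma^\infty=-\frac12\langle\phi\cos(nx)/s\rangle$. Both are $O(\varrho/|ab|)$. One integration by parts shows that the second is also $O(1/(n|ab|))$. This proves \eqref{single} in this case.

If $|a|<2\varrho$, then $n\varrho\ge\pi$. The Fourier coefficients of $\phi$ satisfy $|\phi_t|\le C\varrho(1+\varrho t)^{-3}$ for $t\ge1$, and
\[
\Gamma^\infty=-\sum_{t\ge1}\phi_t\,\frac{\sin ta-\sin tb}{\sin((a-b)/2)} .
\]
For $j\ne k$, $\Gamma$ is the same sum restricted to $t<n$. This follows from \eqref{cot} and
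\[
\sin^2(ny/2)\cot(y/2)=\sum_{t=1}^{n-1}\sin ty+\tfrac12\sin ny .
\]
For $j=k$, the formula for Fej\'er means gives $\Gamma=-2\sum_{t\ge1}\min(t,n)\phi_t\cos ta$. The quotient in the series for $\Gamma^\infty$ is at most $2t$ in absolute value. Hence $|\Gamma^\infty|\le C/\varrho$ and $|\Gamma-\Gamma^\infty|\le C/(n\varrho^2)$, which proves \eqref{single} if $|b|\le4\varrho$. If $|b|>4\varrho$, the quotient is $O(1/|b|)$. Then $|\Gamma^\infty|\le C/|b|$ and $|\Gamma-\Gamma^\infty|\le C(n\varrho)^{-2}/|b|$, and \eqref{single} follows again.

\emph{Step 2: proof of (1).} Take a smooth, even, periodic partition of unity on $0<|x|\le\pi$, indexed by $\varrho=\pi,\pi/2,\pi/4,\dots$. Choose it so that the member with index $\varrho$ is supported in $\varrho/4\le|x|\le\varrho$ and has $l$th derivative $O(\varrho^{-l})$. Under \eqref{symbol}, the corresponding piece of $\phi$ is $C([\varrho:a][\varrho:b])^\kappa$ times a function as in Step~1. The pieces sum to $\phi$ in $L^1$, and all but finitely many vanish near $a$ and $b$. So we may sum \eqref{single}.

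Fix $0<\eta<(\frac12-\kappa)/2$. We have $[\varrho:a][\varrho:b]\ge[j:k]$ and $(1+n\varrho)^{-1}\le|j|^{-\eta}[\varrho:a]^\eta$, and $\sum_\varrho[\varrho:a]^{-\eta}\le C$. Therefore
\begin{equation}\label{summed}
|ab|^{1/2}\big(|\Gamma[\phi]|+|\Gamma^\infty[\phi]|\big)\le C[j:k]^{-\eta},\qquad|ab|^{1/2}|\Gamma[\phi]-\Gamma^\infty[\phi]|\le C|j|^{-\eta}.
\end{equation}
Together with \eqref{blocks}, the first bound proves (1).

\emph{Step 3: proof of (2).} We treat $\Sigma$; the argument for $\Sigma'$ is the same with $1/f_\theta$ and $-d$. Let $\phi:=f_\theta/\sqrt{f_\theta(a)f_\theta(b)}$ and $\varepsilon:=\max(\varepsilon_j,\varepsilon_k)$. Put $k_0(v):=\sinh(dv)/\sinh(v/2)$ if $ab>0$, and $k_0(v):=-\cosh(dv)/\cosh(v/2)$ if $ab<0$. It suffices to prove
\begin{equation}\label{goal}
|ab|^{1/2}\Gamma[\phi]=\tan(\pi d)\,k_0(\log|j/k|)+O(\varepsilon^{\eta})
\end{equation}
for some $\eta>0$. Indeed, after decreasing $\eta$, the error in \eqref{goal} is also $O([j:k]^{-\eta})$, by \eqref{summed} and the decay of $k_0$. Since $\varepsilon\le\varepsilon_j[j:k]$, a weighted geometric mean of the two bounds is $O(\varepsilon_j^{\eta/3}[j:k]^{-\eta/3})$, and \eqref{blocks} then gives (2). We may also assume $|a|,|b|\le1$, since otherwise $\varepsilon\ge c$.

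Let $f_*(x):=|\cot(x/2)|^{2d}$ and $\phi_*:=f_*/\sqrt{f_*(a)f_*(b)}$. Fix $\kappa\in(\max_\Theta|d|,\frac12)$ and take $\eta\le\gamma$ as in Step~2. Let $\chi_0$ be a smooth even cutoff that equals $1$ on $|x|\le2$ and $0$ on $3\le|x|\le\pi$. For $0<|x|\le3$ and $1\le l\le3$, the $l$th derivative of $\log(f_\theta/f_*)$ is $O(|x|^{\gamma-l})$. Also $\max(|x|,|a|,|b|)\le C\varepsilon[x:a]$. Hence $\chi_0(\phi-\phi_*)/(C\varepsilon^\eta)$ satisfies \eqref{symbol} with exponent $\kappa+\eta<\frac12$. The remaining part $(1-\chi_0)(\phi-\phi_*)$ has $L^1$-norm $O(|ab|^{-\kappa})$, and $|s|\ge c$ on its support. Using \eqref{summed}, we conclude that
\[
|ab|^{1/2}\big|\Gamma[\phi]-\Gamma^\infty[\phi_*]\big|\le C\big(|j|^{-\eta}+\varepsilon^\eta+|ab|^{1/2-\kappa}\big)\le C\varepsilon^\eta .
\]

The function $((1+z)/(1-z))^{2d}$ belongs to the Hardy space $H^1$ of the disc and is real at $0$. Its boundary values are $e^{i\pi d\sgn x}f_*(x)$. Therefore $\widetilde f_*(x)=\tan(\pi d)\sgn(x)f_*(x)$. Substituting this in the definition of $\Gamma^\infty$ gives
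\[
\Gamma^\infty[\phi_*]=\frac{\tan\pi d}{|\sin a\sin b|^{1/2}}\;k_0\Big(\log\Big|\frac{\tan(a/2)}{\tan(b/2)}\Big|\Big).
\]
Finally $\sin a=a(1+O(\varepsilon^2))$ and $2\tan(a/2)=a(1+O(\varepsilon^2))$, and likewise for $b$. Since $k_0$ and $k_0'$ are bounded, \eqref{goal} follows.

\end{document}
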